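\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Bb}{\bar{B}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Regret Bounds for\\
Wasserstein Distributionally Robust Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micheli, Balta, Tsiamis and Lygeros bound the cumulative regret of Wasserstein distributionally robust Bayesian optimization, both for given ambiguity sets and for ambiguity sets built from data. We give a short proof of both bounds, for the same algorithm and the same radii, with smaller constants. One supermartingale controls the cost of exploration, and a clipping lemma takes the place of the finite-sample theory of Wasserstein robust optimization. The only concentration results we quote are three classical scalar inequalities. The original argument implicitly sets the ridge parameter to one, and we give corrected bounds for its other values. A variant of the proof shows that the data-driven regret can be of order $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain, with no dependence on the covering number of a function class.
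\end{abstract}

\section{INTRODUCTION}

Bayesian Optimization (BO) seeks the maximum of an unknown function from a small number of noisy evaluations. Often the value $f(x,c)$ depends on a decision $x$ and also on a random context $c$, which is revealed only after the decision. If the law of $c$ is known only to lie in a set $\mathcal B$, Distributionally Robust Optimization (DRO) suggests the objective
\[
\max_{x\in\X}\ \inf_{Q\in\mathcal B}\ \E_{c\sim Q}[f(x,c)]\ .
\]
\citet{micheli} take $\mathcal B$ to be a Wasserstein ball. Their algorithm, WDRBO, maximizes an averaged Upper Confidence Bound (UCB) minus a Lipschitz penalty. Their main theorem bounds its cumulative regret in two settings. In \textbf{General WDRBO} a ball containing the true law is supplied in each round (their Theorem~5). In \textbf{Data-Driven WDRBO} the ball is centered at the empirical law and need not contain the true one (their Theorem~9).

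The second setting is the harder one. The UCB is fitted to the same contexts over which it is averaged, and the resulting bias must be paid for by the Lipschitz constant of that particular UCB at the chosen decision. This note proves both bounds from one decomposition of the regret.
\begin{itemize}
\item We bound the expected posterior variances by a single supermartingale, whose denominator is the Gram determinant. No separate concentration lemma for conditional means is needed.
\item We control the bias by clipping a fixed approximation of the UCB to the range of the UCB. This reduces the question to empirical distribution functions on the real line. Transportation inequalities and the stability analysis of worst-case expectations disappear.
\item As a by-product, we bound the data-driven regret for arbitrary radii, including zero, without covering any function class. This is not needed for the main theorem.
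\end{itemize}

Section~\ref{sec:related} credits earlier work, Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:concl} concludes. The Appendix contains all proofs, including those of the standard confidence bound and of the covering estimate for the Squared Exponential kernel.

\section{RELATED WORK}\label{sec:related}

Distributionally robust BO was introduced by \citet{kirschner20}, building on the GP-UCB analysis of \citet{srinivas}. \citet{huang} treat continuous contexts by density estimation and obtain Bayesian regret bounds whose exponent grows with the context dimension. \citet{ramazyan} state an $O(\gamma_T\sqrt T)$ bound for a different, ensemble-based acquisition function. For WDRBO itself, the only proof we know is that of \citet{micheli}. It combines the confidence bounds of \citet{abbasi}, the conditional-mean lemma of \citet{kirschner18}, an extension to UCB classes of the Wasserstein DRO guarantees of \citet{gao}, and the covering estimates of \citet{yang}.

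From that proof we keep the use of optimism and of finite nets, the latter because the radius is defined by a covering number. Comparing the two context laws at the optimum through $f$, rather than through the UCB, follows \citet{huang}. Lemma~\ref{lem:conf} is known, and our proof of it is the method of mixtures \citep{delapena,abbasi} with a Gaussian process as mixing measure, as in \citet{chowdhury}. Lemma~\ref{lem:pot} merges the usual multiplicative Chernoff argument with the elliptical potential identity. Bounding a mean by integrating a confidence band for a distribution function goes back to \citet{anderson}. The covering estimate uses finite-dimensional truncation, as do \citet{yang}. The change of measure behind Theorem~\ref{thm:free} is PAC-Bayesian, in the manner of \citet{seeger} for Gaussian processes and \citet{oliveira} for quadratic forms.

\section{PROBLEM FORMULATION}\label{sec:problem}

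Let $\X\subset\mathbb R^{d_x}$ and $\C\subset\mathbb R^{d_c}$ be compact, with diameters $D_\X$ and $D_\C$, and write $z=(x,c)$. In round $t$ the learner picks $x_t$ and then sees $c_t$ and $y_t=f(z_t)+\eta_t$. Let $\F_{t-1}$ describe the history up to and including the choice of $x_t$. Given $\F_{t-1}$, the context $c_t$ has an unknown law $P_t$. The noise satisfies $\E[e^{s\eta_t}\mid\F_{t-1},c_t]\le e^{s^2R^2/2}$ for all real $s$, where $R>0$. We fix $\delta\in(0,1)$ and put $\ell=\log(2/\delta)$.

\subsection{Wasserstein Ambiguity Sets}

We write $Qh=\int h\,dQ$ for a function on $\C$, and $Qh(x)=\int h(x,c)\,Q(dc)$ for a function on $\X\times\C$. The Wasserstein distance $d_W(Q,Q')$ is the infimum of $\E\|c-c'\|$ over all couplings of $Q$ and $Q'$. Integrating against a coupling gives
\begin{equation}\label{eq:W}
|Qh-Q'h|\le \mathrm{Lip}(h)\,d_W(Q,Q')\ .
\end{equation}
The ambiguity set of round $t$ is the $d_W$-ball with center $\Ph_t$ and radius $\varepsilon_t\ge0$.

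\subsection{Kernel Assumptions and Surrogate Model}

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\Hk$ and feature map $\phi(z)=k(\cdot,z)$. The following hypotheses of \citet{micheli} are in force throughout.

\begin{Assumption}\label{ass}
$\|f\|_{\Hk}\le B$, $\|\phi(z)\|\le1$, and $\|\phi(z)-\phi(z')\|\le L\|z-z'\|$ for all $z,z'$, with $B,L>0$.
\end{Assumption}

For a ridge parameter $\lambda>0$ set
\[
V_t=\lambda I+\sum_{i=1}^t\phi(z_i)\phi(z_i)^\top,\qquad
\mu_t=V_t^{-1}\sum_{i=1}^t y_i\phi(z_i),\qquad
\sigma_t(z)=\|V_t^{-1/2}\phi(z)\|\ .
\]
Let $\Delta_t=\det(I+K_t/\lambda)$, where $K_t=[k(z_i,z_j)]_{i,j=1}^t$ and $\Delta_0=1$. With the indexing of \citet{micheli}, the \emph{maximum information gain} $\gamma_t$ is the supremum of $\log\Delta_{t-1}$ over all choices of points. The UCB is $U_t=\mu_{t-1}+\beta_t\sigma_{t-1}$, where
\[
\beta_t=R\sqrt{2\log(\Delta_{t-1}^{1/2}/\delta)}+\sqrt\lambda\,B\ .
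\]
We also put
\[
\Bb_t=\beta_t/\sqrt\lambda,\qquad a=\max\{1,\lambda^{-1/2}\},\qquad b=\max\{1,\lambda^{1/2}\}\ ,
\]
so that $\sigma_t\le a$ and $B\le\Bb_t\le a\beta_t$. On a first reading take $\lambda=a=b=1$.

\begin{lem}[Confidence bound]\label{lem:conf}
On an event $\mathcal E$ of probability at least $1-\delta$, for all $t\ge1$,
\[
0\le U_t-f\le2\beta_t\sigma_{t-1},\qquad \|\mu_{t-1}\|\le\Bb_t\ ,
\]
and $U_t$ is $2L\Bb_t$-Lipschitz with values in $[-\Bb_t,2\Bb_t]$.
\end{lem}

\section{REGRET BOUNDS FOR WDRBO}\label{sec:results}

Let $L_t(x)$ be any Lipschitz constant of $U_t(x,\cdot)$, for instance the smallest. WDRBO selects a maximizer $x_t$ of the \emph{acquisition function}
\[
A_t(x)=\Ph_tU_t(x)-\varepsilon_tL_t(x)\ .
\]
With $x_t^*$ a maximizer of $P_tf$, the instantaneous and cumulative expected regrets are
\[
r_t=P_tf(x_t^*)-P_tf(x_t),\qquad R_T=\sum_{t=1}^Tr_t\ .
\]
The bound of \citet{micheli} that we set out to prove is
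\begin{equation}\label{eq:target}
R_T\le4\beta_T\sqrt{T\big(\gamma_T+4\log(6/\delta)\big)}+2\sum_{t=1}^T\big(\varepsilon_tL_t(x_t^*)+\rho_t^\circ\big)\ .
\end{equation}
In the general setting $\rho_t^\circ=0$ and the probability is $1-2\delta$. In the data-driven setting $\rho_t^\circ=(1+2L\Bb_t)/t$ and the probability is $1-3\delta$.

Both cases start from the next lemma. It leaves two quantities to estimate, namely how much the acquisition function undervalues the optimum and how much it overvalues the query:
\[
p_t=P_tf(x_t^*)-A_t(x_t^*),\qquad q_t=A_t(x_t)-P_tU_t(x_t)\ .
\]

\begin{lem}[Regret decomposition]\label{lem:pot}
On an event $\mathcal E'\subset\mathcal E$ of probability at least $1-2\delta$, for all $T\ge1$,
\begin{gather}
\sum_{t=1}^TP_t\sigma_{t-1}^2(x_t)\le2a^2(\gamma_T+\ell)\ ,\label{eq:pot}\\
R_T\le a\beta_T\sqrt{8T(\gamma_T+\ell)}+\sum_{t=1}^T(p_t+q_t)\ .\label{eq:master}
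\end{gather}
\end{lem}

\subsection{General WDRBO}

\begin{thm}[Cumulative expected regret]\label{thm:general}
Suppose that $d_W(P_t,\Ph_t)\le\varepsilon_t$ for all $t$. With probability at least $1-2\delta$, for all $T\ge1$,
\[
R_T\le a\beta_T\sqrt{8T(\gamma_T+\ell)}+2\sum_{t=1}^T\varepsilon_tL_t(x_t^*)\ .
\]
\end{thm}

In statements about rates, $\tilde O$ hides logarithms and fixed problem parameters. As in the source, we then take $L_t\le2L\Bb_t$, which holds on $\mathcal E$ for the smallest Lipschitz constant.

\begin{cor}[General regret order]\label{cor:general}
In the setting of Theorem~\ref{thm:general}, with probability at least $1-2\delta$, $R_T=\tilde O(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_{t\le T}\varepsilon_t)$. For the Squared Exponential kernel this is $\tilde O(\sqrt T+\sum_{t\le T}\varepsilon_t)$.
\end{cor}

\subsection{Data-Driven WDRBO}

Now the contexts are i.i.d.\ with law $P$, the optimum $x^*$ is fixed, and $\Ph_t$ is the empirical law of $t$ past contexts. Since $x_t$ is chosen before $c_t$ is seen, we label these $c_0,\dots,c_{t-1}$, with $c_0$ an initial observation. Define
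\[
\U=\big\{z\mapsto\mu(z)+\|M\phi(z)\|\ :\ \|\mu\|_{\Hk}\le1,\ \|M\|_{op}\le\lambda^{-1/2}\big\}\ .
\]
The dilate $\Bb_t\U$ is the class called $\U(\Bb_t,\Bb_t,\lambda)$ by \citet{micheli}. Let $N_t$ be the least size of a $1/t$-net of $\Bb_t\U$ in the supremum norm. It is random, because $\Bb_t$ is. We use their radius unchanged:
\begin{equation}\label{eq:radius}
\varepsilon_t=D_\C\sqrt{\frac{2\log(m_tN_t/\delta)}{t}},\qquad m_t=(1+2tD_\X)^{d_x}\ .
\end{equation}

A net element close to $U_t$ need not have a Lipschitz constant close to that of $U_t$. The next lemma sidesteps this problem. The scale of its bound comes from $h$, through $\osc h=\sup h-\inf h$, while the probabilistic factor involves only the approximant $g$.

\begin{lem}[Clipping]\label{lem:clip}
For bounded Borel functions $h,g$ and probability laws $P,Q$ on $\C$,
\[
Qh-Ph\le(\osc h)\,\sup_{u\in\mathbb R}|Q(g>u)-P(g>u)|+2\|h-g\|_\infty\ .
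\]
\end{lem}

\begin{thm}[Data-driven cumulative expected regret]\label{thm:data}
Use the radii \eqref{eq:radius} and let $\rho_t=(b+2L\Bb_t)/t$. For each $T\ge1$, with probability at least $1-3\delta$,
\[
R_T\le a\beta_T\sqrt{11\,T(\gamma_T+4\ell)}+\sum_{t=1}^T\big(\varepsilon_tL_t(x^*)+2\rho_t\big)\ .
\]
\end{thm}

\begin{cor}[Data-driven regret order]\label{cor:data}
For the Squared Exponential kernel and the radii \eqref{eq:radius}, $R_T=\tilde O(\sqrt T)$ with probability at least $1-3\delta$.
\end{cor}

\citet{micheli} ask whether the dependence of their guarantee on the covering number and on the information gain is intrinsic. The covering number can be removed.

\begin{thm}[Data-driven regret for arbitrary radii]\label{thm:free}
Let the radii $\varepsilon_t\ge0$ be arbitrary, and put $\Lambda_t=d_x\log(1+2tLD_\X)+\log(6t^2/\delta)$. With probability at least $1-3\delta$, for all $T\ge1$,
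\[
R_T\le39\,a\beta_T\sqrt{T(\gamma_T+\Lambda_T)}+\sum_{t=1}^T\varepsilon_tL_t(x^*)\ .
\]
\end{thm}

Hence the radii $\varepsilon_t=0$ and $\varepsilon_t=O(t^{-1/2})$ both give $R_T=\tilde O(\gamma_T\sqrt T)$, for every kernel satisfying Assumption~\ref{ass}.

\subsection{Comparison with the Original Statements}\label{sec:compare}

The original proof uses $\sigma_t\le1$, which is guaranteed when $\lambda\ge1$. Its data-driven part also uses $\beta_t\le\Bb_t$, which means $\lambda\le1$. Under these conditions, Theorems~\ref{thm:general} and~\ref{thm:data} imply \eqref{eq:target} term by term. Our corollaries are their Corollaries~6 and~10, and hold for every $\lambda>0$. Their Lemma~7 and Theorem~8 are per-round intermediate estimates, which we bypass and do not claim.

For small $\lambda$ the bound \eqref{eq:target} is false, so a correction such as the factor $a$ is necessary. For $\lambda>1$, Theorem~\ref{thm:data} still yields \eqref{eq:target} if $B\ge1$. So does its proof if one grants the hypothesis $U_t\in\Bb_t\U$ of their Lemma~7. Otherwise we obtain $\rho_t$ in place of $\rho_t^\circ$, a difference of $O(\log T)$ in total.

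Finally, the main text of the source prints Theorem~5 with $T\gamma_T+4\log(6/\delta)$ under the root. That version is false, and \eqref{eq:target} is the one stated and derived in its appendix. Section~\ref{sec:examples} verifies these remarks.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:concl}

The regret bounds for WDRBO follow from scalar concentration. In the data-driven setting the geometry of the penalty enters only through the inequality $\osc U_t(x,\cdot)\le D_\C L_t(x)$. The rate $\tilde O(\gamma_T\sqrt T)$ needs no penalty at all. Since Lemma~\ref{lem:clip} works through distribution functions, it may also be useful for objectives such as conditional value at risk. Unbounded context spaces would need a different argument.

\appendix

\section{BACKGROUND ON CONCENTRATION AND KERNEL REGRESSION}\label{sec:background}

We quote three concentration inequalities.
\begin{itemize}
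\item \emph{Ville.} A nonnegative supermartingale started at $1$ never exceeds $1/\delta$, with probability at least $1-\delta$.
\item \emph{Hoeffding.} A sum of independent centered variables, with ranges of lengths $l_i$, exceeds $u>0$ with probability at most $\exp(-2u^2/\sum_il_i^2)$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW).} The empirical distribution function of $t$ i.i.d.\ real variables is at uniform distance more than $s>0$ from the true one with probability at most $2e^{-2ts^2}$ \citep{massart}. Short proofs are given by \citet{reeve} and \citet{leboudec}.
\end{itemize}

On any finite-dimensional subspace containing $\phi(z_1),\dots,\phi(z_t)$, the operator $V_t/\lambda$ has determinant $\Delta_t$. The formula for a rank-one update therefore gives
\begin{equation}\label{eq:det}
\Delta_t=\Delta_{t-1}\big(1+\sigma_{t-1}^2(z_t)\big)\ .
\end{equation}
In particular $\beta_t$, $\Bb_t$ and $\gamma_t$ are nondecreasing.

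Let $G$ be an auxiliary centered Gaussian process with covariance $k/\lambda$, and let $\E_G$ integrate over $G$ with the data held fixed. A jointly measurable version is $\lambda^{-1/2}\sum_j\xi_je_j(z)$, set to zero where the series diverges, with $(e_j)$ an orthonormal basis of the separable space $\Hk$ and $\xi_j$ i.i.d.\ standard normal. Put
\begin{equation}\label{eq:weight}
w_t=\Delta_t^{1/2}\exp\Big(-\frac12\sum_{i=1}^tG(z_i)^2\Big)\ .
\end{equation}
Then $\E_Gw_t=1$, and \emph{under the density $w_t$ the process $G$ is centered Gaussian with covariance $\langle\phi(z),V_t^{-1}\phi(z')\rangle$}. To see this, fix finitely many points, including $z_1,\dots,z_t$. At these points $G(z)=\langle\theta,\phi(z)\rangle$, where $\theta\sim N(0,I/\lambda)$ on the span of their features. Multiplying this normal density by $w_t$ gives the density of $N(0,V_t^{-1})$.

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
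Let $S_t=\sum_{i=1}^t\eta_i\phi(z_i)$. For fixed $G$, the process $\exp\sum_{i=1}^t\big(\eta_iG(z_i)/R-G(z_i)^2/2\big)$ is a nonnegative supermartingale started at $1$. So is its average over $G$, which equals
\[
\Delta_t^{-1/2}\,\E_G\Big[w_t\exp\sum_{i=1}^t\frac{\eta_iG(z_i)}R\Big]
=\Delta_t^{-1/2}\exp\frac{\|V_t^{-1/2}S_t\|^2}{2R^2}\ .
\]
By Ville's inequality, with probability at least $1-\delta$ we have $\|V_{t-1}^{-1/2}S_{t-1}\|\le\beta_t-\sqrt\lambda B$ for all $t$. Call this event $\mathcal E$. Since $\mu_{t-1}=(I-\lambda V_{t-1}^{-1})f+V_{t-1}^{-1}S_{t-1}$ and $V_{t-1}\succeq\lambda I$, on $\mathcal E$
\[
\|V_{t-1}^{1/2}(\mu_{t-1}-f)\|\le\beta_t,\qquad\|\mu_{t-1}\|\le\Bb_t\ .
\]
The first bound and Cauchy--Schwarz give $|\mu_{t-1}-f|\le\beta_t\sigma_{t-1}$. The Lipschitz constant and the range follow from $U_t(z)=\langle\mu_{t-1},\phi(z)\rangle+\|\beta_tV_{t-1}^{-1/2}\phi(z)\|$, where the vector and the operator both have norm at most $\Bb_t$.
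\end{proof}

\section{MAIN PROOFS}

\subsection{Proofs for the general setting}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Put $v_t=\sigma_{t-1}^2/a^2\in[0,1]$. Since $1/(1+v)\le1-v/2$ on $[0,1]$, the conditional mean of $1/(1+v_t(z_t))$ given $\F_{t-1}$ is at most $\exp(-P_tv_t(x_t)/2)$. Hence
\[
\frac{\exp\big(\frac12\sum_{t=1}^TP_tv_t(x_t)\big)}{\prod_{t=1}^T\big(1+v_t(z_t)\big)}
\]
is a nonnegative supermartingale started at $1$. By \eqref{eq:det} its denominator is at most $2\Delta_{T-1}\le2e^{\gamma_T}$. Ville's inequality gives \eqref{eq:pot} for all $T$, with probability at least $1-\delta$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

On $\mathcal E'$, the inequality $A_t(x_t^*)\le A_t(x_t)$ gives
\[
r_t\le p_t+q_t+P_t(U_t-f)(x_t)\le p_t+q_t+2\beta_T\sqrt{P_t\sigma_{t-1}^2(x_t)}\qquad(t\le T)\ .
\]
Summing with Cauchy--Schwarz and \eqref{eq:pot} proves \eqref{eq:master}.
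\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:general}]
By \eqref{eq:W}, $P_tU_t-2\varepsilon_tL_t\le A_t\le P_tU_t$ on $\X$. Thus $q_t\le0$. On $\mathcal E$ we have $f\le U_t$, so $p_t\le2\varepsilon_tL_t(x_t^*)$. Now apply \eqref{eq:master}.

For the corollary, insert $\beta_T\le R\sqrt{\gamma_T+2\log(1/\delta)}+\sqrt\lambda B$ and $L_t\le2L\Bb_T$. For the Squared Exponential kernel on a compact subset of $\mathbb R^d$, $d=d_x+d_c$, one has $\gamma_T=O(\log^{d+1}T)$ \citep[Theorem~5]{srinivas}.
\end{proof}

\subsection{Proofs for the data-driven setting}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Clip $g$ to the interval $[\inf h,\sup h]$. The result is
\[
\tilde g=\inf h+\int_{\inf h}^{\sup h}\mathbf 1\{g>u\}\,du\ ,
\]
and $|h-\tilde g|\le|h-g|$ pointwise. Apply $Q-P$ to $h=\tilde g+(h-\tilde g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
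We may assume $\delta<1/3$, so $\ell>1$. We estimate the two sums in \eqref{eq:master}.

\emph{The optimum.} On $\mathcal E$ we have $p_t\le(P-\Ph_t)f(x^*)+\varepsilon_tL_t(x^*)$. The function $f(x^*,\cdot)$ is not random and takes values in $[-B,B]$. Moreover
\[
\sum_{t=1}^T(P-\Ph_t)f(x^*)=\sum_{i=0}^{T-1}\omega_i\big(Pf(x^*)-f(x^*,c_i)\big),\qquad\omega_i=\sum_{t=i+1}^T\frac1t\ ,
\]
with $\sum_i\omega_i^2=\sum_{s,t\le T}1/\max\{s,t\}\le2T$. By Hoeffding's inequality, the displayed sum is at most $2B\sqrt{T\ell}$ with probability at least $1-\delta/2$.

\emph{The queries.} By the usual volume bound, $\X$ has a $1/t$-net $\X_t$ of at most $m_t$ points. The closure of $\U$ is compact by Arzel\`a--Ascoli. For each $N\ge1$ we can therefore fix a set $\mathcal G_N$ of at most $N$ points of this closure that covers $\U$ with the least possible radius. None of these sets depends on the data. Define
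\[
\kappa_t(g)=\sup_u|\Ph_t(g>u)-P(g>u)|,\qquad s_{t,N}=\sqrt{2\log(m_tN/\delta)/t}\ ,
\]
and collect all excesses over these thresholds in one variable,
\[
Z_t=\sum_{N\ge1}\ \sum_{g\in\mathcal G_N}\ \sum_{x\in\X_t}\big(\kappa_t(g(x,\cdot))-s_{t,N}\big)_+\ .
\]
By DKW, each summand has mean at most
\[
\int_0^\infty2e^{-2t(s_{t,N}+u)^2}\,du\le\Big(\frac{\delta}{m_tN}\Big)^4\sqrt{\frac\pi{2t}}\ .
\]
So $\E Z_t\le\delta^4\sqrt{\pi/(2t)}\sum_NN^{-3}\le2\delta^4/\sqrt t$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^TZ_t\le8\delta^3\sqrt T\le\sqrt T/3\ .
\]

On $\mathcal E$ we have $U_t\in b\Bb_t\U$, because $\|\mu_{t-1}\|\le\Bb_t$ and $\beta_t\le b\Bb_t$. By the definition of $N_t$, the set $\mathcal G_{N_t}$ covers $\U$ with radius at most $1/(t\Bb_t)$. Choose $g\in\mathcal G_{N_t}$ with $\|U_t-b\Bb_tg\|_\infty\le b/t$, and $x\in\X_t$ within $1/t$ of $x_t$. By Lemma~\ref{lem:conf}, the function $h=U_t(x_t,\cdot)$ satisfies
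\[
\|h-b\Bb_t\,g(x,\cdot)\|_\infty\le\rho_t,\qquad\osc h\le\min\{D_\C L_t(x_t),\,3\Bb_t\}\ .
\]
Multiplying a function by a positive constant does not change $\kappa_t$, and $D_\C s_{t,N_t}=\varepsilon_t$. Lemma~\ref{lem:clip} therefore gives
\[
(\Ph_t-P)h\le(\osc h)(s_{t,N_t}+Z_t)+2\rho_t\le\varepsilon_tL_t(x_t)+3\Bb_tZ_t+2\rho_t\ .
\]
The first term is exactly the penalty in $A_t(x_t)$, so $q_t\le3\Bb_tZ_t+2\rho_t$.

\emph{Conclusion.} With probability at least $1-3\delta$, both events above hold together with $\mathcal E'$. As $B\le\Bb_T\le a\beta_T$, \eqref{eq:master} becomes
\begin{equation}\label{eq:final}
R_T\le a\beta_T\sqrt T\Big(\sqrt{8(\gamma_T+\ell)}+3\sqrt\ell\Big)+\sum_{t=1}^T\big(\varepsilon_tL_t(x^*)+2\rho_t\big)\ .
\end{equation}
By Cauchy--Schwarz, $\sqrt8\sqrt{\gamma_T+\ell}+\sqrt3\sqrt{3\ell}\le\sqrt{11(\gamma_T+4\ell)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
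Rescale so that $k(z,z')=e^{-\|z-z'\|^2/2}$. Embed $\Hk$ isometrically in $\ell^2(\mathbb N^d)$ by $\phi(z)=(e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!})_\alpha$, extending operators by zero. The coordinates of degree at least $n$ have total squared norm $e^{-\|z\|^2}\sum_{j\ge n}\|z\|^{2j}/j!\le\|z\|^{2n}/n!$. So for $0<\tau<1/2$ there is a coordinate projection $\Pi$ of rank $r=O(\log^d(1/\tau))$ with $\|\phi-\Pi\phi\|\le\tau$ on $\X\times\C$.

Each member of $\U$ is then within $O(\tau)$ of
\[
z\mapsto\langle\Pi\mu,\phi(z)\rangle+\|(\Pi M^*M\Pi)^{1/2}\phi(z)\|\ .
\]
This function depends in a Lipschitz way on a bounded vector in $\mathbb R^r$ and an $r\times r$ matrix of bounded operator norm. The volume bound gives an $O(\tau)$-net of $\U$ of logarithmic size $O(r^2\log(1/\tau))$. Since $\gamma_t$ and $\Bb_t$ are polylogarithmic in $t$, so is $\log N_t$. Hence $\varepsilon_t=\tilde O(t^{-1/2})$, $\rho_t=\tilde O(1/t)$ and $L_t=\tilde O(1)$, and Theorem~\ref{thm:data} gives the claim.
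\end{proof}

\section{ADDITIONAL RESULTS}

\subsection{Proof for arbitrary radii}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix a $1/(Lt)$-net $\mathcal Y_t$ of $\X$ that contains $x^*$ and has at most $(1+2tLD_\X)^{d_x}$ points. Recall that $v_t=\sigma_{t-1}^2/a^2$. We claim that for each $t$ and $x\in\mathcal Y_t$, with probability at least $1-3e^{-\Lambda_t}$,
\begin{equation}\label{eq:compare}
|(\Ph_t-P)f(x)|\le B\sqrt{2\Lambda_t/t},\qquad
\Ph_tv_t(x)\le3Pv_t(x)+6(\gamma_t+\Lambda_t)/t\ .
\end{equation}
The first bound fails with probability at most $2e^{-\Lambda_t}$, by Hoeffding's inequality. For the second, take $G$ from Section~\ref{sec:background} and put
\[
\psi(c)=1-\cos\big(G(x,c)/a\big)\in[0,2],\qquad\Psi=t\big(\tfrac12\Ph_t\psi-P\psi\big)\ .
\]
Since $e^{u/2}\le1+u$ on $[0,2]$, for each fixed $G$ the mean of $e^\Psi$ over the contexts is at most $1$. By Fubini and Markov, $\E_Ge^\Psi\le e^{\Lambda_t}$ with probability at least $1-e^{-\Lambda_t}$. Whatever the history, the density \eqref{eq:weight} satisfies $w_{t-1}\le e^{\gamma_t/2}$. So on this event, by Jensen's inequality,
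\[
\E_G[w_{t-1}\Psi]\le\log\E_G[w_{t-1}e^\Psi]\le\gamma_t/2+\Lambda_t\ .
\]
Under $w_{t-1}$ the variable $G(x,c)/a$ is centered normal with variance $v=v_t(x,c)\le1$. Hence $\E_G[w_{t-1}\psi(c)]=1-e^{-v/2}\in[v/3,v/2]$. The left side above is thus at least $t\big(\Ph_tv_t(x)/6-Pv_t(x)/2\big)$, which proves the claim.

The failure probabilities sum to at most $\sum_t\delta/(2t^2)<\delta$. Assume that $\mathcal E'$ and all the bounds \eqref{eq:compare} hold. Let $t\le T$ and $\Gamma=\gamma_T+\Lambda_T>1$. From $\Ph_tf(x^*)-\varepsilon_tL_t(x^*)\le A_t(x^*)\le A_t(x_t)\le\Ph_tU_t(x_t)$ we get
\[
r_t\le(P-\Ph_t)f(x^*)+(\Ph_t-P)f(x_t)+2a\beta_T\sqrt{\Ph_tv_t(x_t)}+\varepsilon_tL_t(x^*)\ .
\]
Moving $x_t$ to a nearest point of $\mathcal Y_t$ changes $f$ by at most $B/t$ and $\sqrt{v_t}$ by at most $1/t$, uniformly in $c$. So the first two terms total at most $5B\sqrt{\Gamma/t}$. By the triangle inequality in $L^2(\Ph_t)$ and in $L^2(P)$,
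\[
\sqrt{\Ph_tv_t(x_t)}\le\sqrt{3Pv_t(x_t)}+\sqrt{6\Gamma/t}+3/t\le\sqrt{3Pv_t(x_t)}+6\sqrt{\Gamma/t}\ .
\]
Therefore $r_t\le a\beta_T\big(17\sqrt{\Gamma/t}+2\sqrt{3Pv_t(x_t)}\big)+\varepsilon_tL_t(x^*)$. By \eqref{eq:pot}, $\sum_{t\le T}Pv_t(x_t)\le2\Gamma$. Summing over $t$ gives the constant $34+2\sqrt6<39$.
\end{proof}

\subsection{Details for Section~\ref{sec:compare}}\label{sec:examples}

\paragraph{Large $\lambda$.} Let $\lambda\ge1$ and $\delta<1/3$. The factor $b$ enters the proof of Theorem~\ref{thm:data} only through $U_t\in b\Bb_t\U$, so it can be dropped if $U_t\in\Bb_t\U$. Suppose instead that $B\ge1$, so $\beta_T\ge\sqrt\lambda$. With $\ell'=\log(6/\delta)\ge\log18$,
\[
2\sum_{t=1}^T(\rho_t-\rho_t^\circ)\le2\beta_T(1+\log T)\le2.5\,\beta_T\sqrt T\le1.5\,\beta_T\sqrt{T\ell'}\ .
\]
Then \eqref{eq:final} implies \eqref{eq:target}, because $\sqrt{8(\gamma_T+\ell')}+4.5\sqrt{\ell'}\le4\sqrt{\gamma_T+4\ell'}$ by Cauchy--Schwarz.

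\paragraph{Small $\lambda$.} Let $\C$ be a single point, $\X=[0,10]$, $\phi(x)=x/10$, $f(x)=-x$, $B=10$, $L=1/10$, $\varepsilon_1=0$ and $R=\lambda$. Then $U_1$ is increasing, so $x_1=10$ and $R_1=10$. As $\lambda\to0$ we have $\beta_1\to0$ and $\Bb_1\to10$. At $T=1$ the right side of \eqref{eq:target} tends to $0$ in the general setting and to $6$ in the data-driven one.

\paragraph{The placement of the parenthesis.} Let $\X=\C=\{0,1\}$, $\phi(x,c)=xc$, $f(x,c)=-xc$, $\lambda=B=1$, $R=1/T$ and $\delta=2^{-T-2}$. Let $P_t=\Ph_t$ be uniform and $\varepsilon_t=0$. With probability $2^{-T}>2\delta$ all $T$ contexts are zero. In that case $U_t=\beta_txc$ and $x_t=1$ throughout, so $R_T=T/2$. But $\beta_T=O(1)$ and $\gamma_T=\log T$, so $4\beta_T\sqrt{T\gamma_T+4\log(6/\delta)}=O(\sqrt{T\log T})$.

\end{document}
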